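# A Short Convergence Proof for Correntropy-Based Sparse Subspace Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— The GLoRSS method of Zhou, Xu, Cheng, Yuan and Chen selects features by alternately updating a row-sparse matrix $W$ and a coefficient matrix $H$. For a fixed kernel bandwidth, their main theorem states that the whole iterate sequence converges if it has a limit point satisfying a full-rank condition. Its proof uses the nonsmooth Kurdyka–Łojasiewicz (KL) property and omits the extrapolation step. This paper gives an elementary proof of a stronger statement, with extrapolation and without the rank condition. If the sparsity weight is positive, then either the iterates reach the origin in finitely many steps or the norm of $H$ tends to infinity. In particular, no limit point can satisfy the rank condition when the weight is positive. The boundary case of zero weight is settled separately, under the rank condition, by the classical Łojasiewicz inequality.**

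***Index Terms*— Block coordinate update, convergence analysis, maximum correntropy criterion (MCC), scale invariance, sparse subspace learning.**

## I. Introduction

Sparse subspace learning reduces the dimension of data by reconstructing all features from a few of them. When some samples are outliers, the squared reconstruction error can be replaced by a correntropy loss. The resulting model is nonconvex and nonsmooth, so a monotone objective value does not by itself imply that the iterates of a solver converge.

Zhou *et al.* [1] proposed such a model, together with a solver called GLoRSS. They showed that every finite limit point $(\bar W,\bar H)$ of the iterates is critical [1, Theorem 1]. Their main result [1, Theorem 2] is that the whole sequence converges to $(\bar W,\bar H)$ if $\bar X\bar W$ has full rank, where $\bar X$ is the data matrix with its rows multiplied by the limiting positive weights.

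A much shorter proof follows from the form of the model. The loss depends only on the product $WH$, whereas the penalty depends only on $W$. Comparing a rescaling of $W$ with the same rescaling of $H$ determines the possible limit points explicitly.

For a fixed kernel bandwidth, this paper makes three contributions:

1) For a positive sparsity weight, both theorems of [1] are proved using only linear algebra and elementary calculus. The proof covers extrapolation and needs no rank condition.
2) In the same setting, the iterates either vanish after finitely many steps or have no finite limit point, and both cases occur. Thus [1, Theorem 2] is true, but its hypothesis is never met in this setting.
3) For completeness, the two theorems of [1] are also proved when the sparsity penalty is absent. Only this case uses a cited result, the classical Łojasiewicz inequality.

Section II reviews earlier work, and Section III recalls the model and the method. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the appendices. Table I collects the notation.

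**TABLE I. Notation**

| Notation | Description |
|---|---|
| $n,\ d,\ K$ | Numbers of samples and features, and subspace dimension |
| $Z=(W,H)$ | Variables, with $W\in\mathbb R^{d\times K}$ and $H\in\mathbb R^{K\times d}$ |
| $\langle\cdot,\cdot\rangle,\ \lVert\cdot\rVert$ | Frobenius inner product and norm |
| $\lVert A\rVert_2$ | Spectral norm |
| $\lVert W\rVert_{2,1}$ | Sum of the Euclidean norms of the rows |
| $A^\dagger$ | Moore–Penrose pseudo-inverse |

## II. Related Works

Whole-sequence convergence of nonconvex block methods is usually derived from sufficient decrease, a subgradient bound and the KL property. Attouch *et al.* [3] gave an abstract form of this argument. Xu and Yin [4] treated block updates with extrapolation, and Hien *et al.* [5] treated inertial majorization-minimization. Zhou *et al.* used the KL approach for a least-squares subspace model in [2] and for the correntropy model in [1], with the rank condition supplying sufficient decrease in $H$. We know of no other proof of [1, Theorem 2].

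The effect of penalizing only one factor is well known in sparse coding. Hoyer [6] explained that rescaling then lowers the objective while one factor grows without bound. Cohen and Leplat [7, Proposition 1] showed that such models do not attain their infimum except in degenerate cases. The scaling idea used below comes from this literature. What is added here is its application to the limit points of GLoRSS, and the deduction of finite convergence from the pseudo-inverse and thresholding steps.

The other ingredients are standard and are proved where they are used. They are the half-quadratic majorant [8], the three-point inequality for a proximal gradient step [9, Lemma 2.3], the descent estimate under extrapolation [4], and passage to the limit in a majorant [10]. For zero sparsity weight, we follow the telescoping argument of Absil *et al.* [12]. There the constraint is removed by an analytic parametrization, a device used in [13] and [14].

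## III. The Model and the Iterative Method

### A. Sparse Subspace Learning Based on MCC

Let $X\in\mathbb R^{n\times d}$ have rows $\mathbf p_i^\top$. Fix a bandwidth $\sigma>0$, weights $\beta,\mu\ge0$, and a symmetric positive semidefinite graph Laplacian $L$. Put $S=\mu X^\top LX$ and

$$
\rho_i(Z)=\frac{\|\mathbf p_i^\top-\mathbf p_i^\top WH\|^2}{2\sigma^2},\qquad
R(W)=\frac12\langle W,SW\rangle+\beta\|W\|_{2,1}.
$$

After a change of sign, the model [1, (8)] is

$$
\min_{W\ge0,\;H}\ \Phi(Z)=-\frac12\sum_{i=1}^n e^{-\rho_i(Z)}+R(W). \tag{1}
$$

A feasible point is *critical* if it satisfies the first-order optimality condition of (1). The sparse model has $\beta>0$, and [1, Appendix B] uses this when it invokes coercivity of the penalty.

### B. The GLoRSS Iteration

Start from any $Z^0$ with $W^0\ge0$. At iteration $k$, define

$$
\begin{aligned}
X^k&=\operatorname{Diag}\big(e^{-\rho_i(Z^k)}/(2\sigma^2)\big)^{1/2}X,\\
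q_k(W)&=\tfrac12\|X^k-X^kWH^k\|^2+\tfrac12\langle W,SW\rangle,\\
L_k&=\|X^k\|_2^2\,\|H^k\|_2^2+\|S\|_2 .
\end{aligned} \tag{2}
$$

The updates are

$$
W^{k+1}=\operatorname*{argmin}_{W\ge0}\ \langle\nabla q_k(\hat W^k),W-\hat W^k\rangle+\frac{L_k}2\|W-\hat W^k\|^2+\beta\|W\|_{2,1}, \tag{3a}
$$

$$
H^{k+1}=(X^kW^{k+1})^\dagger X^k. \tag{3b}
$$

Here $\hat W^0=W^0$ and, for $k\ge1$ and a fixed $\delta\in(0,1)$,

$$
\hat W^k=W^k+\omega_k(W^k-W^{k-1}),\qquad 0\le\omega_k\le1,\qquad L_k\omega_k^2\le\delta^2L_{k-1}. \tag{4}
$$

Every sequence generated by [1, Algorithm 2] has this form. Its auxiliary variables $y_i^k=-e^{-\rho_i(Z^k)}$ have been substituted into (2). Formula (3b) is [1, (17)], because $(A^\top A)^\dagger A^\top=A^\dagger$. The weights in [1, (21)] satisfy (4), and so does a restart, which sets $\omega_k=0$.

The algorithm divides by $L_k$, so $L_k>0$ is understood throughout. This is automatic if $S\ne0$, which the proofs in [1] require.

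## IV. Convergence Analysis

In the following statements, $\{Z^k\}$ is any sequence generated by (2)–(4).

*Theorem 1 (Limit Points): Let $\beta>0$. Every finite limit point of $\{Z^k\}$ equals $(0,0)$, which is a critical point of (1).*

The reason is that a limit point minimizes a majorant of $\Phi$ in each block separately. Multiplying either $\bar W$ or $\bar H$ by $t$ has the same effect on the loss. The penalty $R(t\bar W)$ must therefore be stationary at $t=1$, which forces $\bar W=0$. The identity $H^kW^kH^k=H^k$ then forces $\bar H=0$.

*Theorem 2 (Whole Sequence Convergence): Let $\beta>0$. If $\{Z^k\}$ has a finite limit point, then the whole sequence converges to it, and in fact $Z^k=(0,0)$ for all large $k$. Otherwise $\|H^k\|\to\infty$.*

These theorems contain [1, Theorems 1 and 2] for $\beta>0$. Their complete proofs occupy Appendices A and B. They need no KL property, subgradient bound, singular value estimate or bound on the length of the trajectory.

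The last statement covers the model without the sparsity penalty. Note that $X\bar W$ and $\bar X\bar W$ have the same rank.

*Theorem 3 (Zero Sparsity Weight): Let $\beta=0$. Every finite limit point $\bar Z$ of $\{Z^k\}$ is critical. If $X\bar W$ has full rank, then $Z^k\to\bar Z$.*

Its proof is in Appendix C and is not needed for Theorems 1 and 2.

## V. Examples

Let $S\neq0$. Both alternatives of Theorem 2 occur.

### A. Finite Convergence

Fix any starting point. At $k=0$, the left-hand sides of condition (12) in Appendix B do not depend on $\beta$. Hence every sufficiently large $\beta$ gives $Z^k=(0,0)$ for all $k\ge1$.

### B. Divergence

Fix any $\beta>0$, and let the $j$th column of $X$ be nonzero. With coordinate vectors of the appropriate sizes, take

$$
W^0=\varepsilon\,\mathbf e_j\mathbf e_1^\top,\qquad H^0=\varepsilon^{-1}\mathbf e_1\mathbf e_j^\top .
$$

Then $\rho_i(Z^0)=\rho_i(0,0)-X_{ij}^2/(2\sigma^2)$ for every $\varepsilon>0$, while $R(W^0)\to0$ as $\varepsilon\to0$. Thus $\Phi(Z^0)<\Phi(0,0)$ for small $\varepsilon$. Appendix A shows that $\Phi(Z^k)\le\Phi(Z^0)$, so the origin is never reached and $\|H^k\|\to\infty$.

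## VI. Conclusion

With a fixed bandwidth and a positive sparsity weight, the convergence theorem for GLoRSS follows from a descent estimate and a scaling argument. The origin is the only possible limit point, and it is reached in finitely many steps whenever it is one. These results do not assess the features selected in the experiments of [1], where the bandwidth is adapted and the columns of $W$ are normalized after finitely many iterations.

## Appendix A. Descent Inequalities

This appendix applies to every $\beta\ge0$. Define the jointly continuous function

$$
Q(Z;Z')=\frac12\sum_{i=1}^n e^{-\rho_i(Z')}\big(\rho_i(Z)-\rho_i(Z')-1\big)+R(W). \tag{5}
$$

The concave function $-e^{-s}$ lies below its tangents, so $Q(Z;Z')\ge\Phi(Z)$, with equality at $Z=Z'$. Write $Q_k=Q(\,\cdot\,;Z^k)$. Up to an additive constant, $Q_k(W,H)$ equals $\frac12\|X^k-X^kWH\|^2+R(W)$. Since (3b) is a least-squares solution,

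$$
\Phi(Z^{k+1})\le Q_k(Z^{k+1})\le Q_k(W^{k+1},H)\qquad\text{for all }H. \tag{6}
$$

Let $m_k$ be the objective of (3a), shifted by a constant so that $m_k(\hat W^k)=Q_k(\hat W^k,H^k)$. The Hessian of the quadratic $q_k$ has its eigenvalues in $[0,L_k]$, and hence

$$
Q_k(U,H^k)\le m_k(U)\le Q_k(U,H^k)+\tfrac{L_k}2\|U-\hat W^k\|^2 .
$$

Strong convexity gives $m_k(W^{k+1})+\frac{L_k}2\|U-W^{k+1}\|^2\le m_k(U)$ for $U\ge0$. Therefore, for all $U\ge0$,

$$
Q_k(W^{k+1},H^k)\le Q_k(U,H^k)+\tfrac{L_k}2\big(\|U-\hat W^k\|^2-\|U-W^{k+1}\|^2\big). \tag{7}
$$

Put $a_0=0$ and define $a_{k+1}$ by the first relation below. The second follows from (4):

$$
\tfrac{L_k}2\|W^{k+1}-W^k\|^2=a_{k+1},\qquad \tfrac{L_k}2\|\hat W^k-W^k\|^2\le\delta^2a_k. \tag{8}
$$

Taking $H=H^k$ in (6) and $U=W^k$ in (7) yields

$$
\Phi(Z^{k+1})+a_{k+1}\le\Phi(Z^k)+\delta^2a_k. \tag{9}
$$

Thus $\Phi(Z^k)+a_k$ decreases by at least $(1-\delta^2)a_k$ at step $k$, and it is bounded below by $-n/2$. It follows that $a_k\to0$, that $\Phi(Z^k)$ converges, and that $\Phi(Z^k)\le\Phi(Z^0)$.

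## Appendix B. Convergence Analysis

As in [1], assume $S\ne0$. The remark at the end of this appendix removes the assumption.

### A. Proof of Theorem 1

Let $Z^k\to\bar Z$ along an index set $\mathcal K$, and put $\bar Q=Q(\,\cdot\,;\bar Z)$. The whole sequence $\Phi(Z^k)$ tends to $\Phi(\bar Z)=\bar Q(\bar Z)$. Along $\mathcal K$, the numbers $L_k$ have a finite positive limit, so (8) gives $W^{k+1}\to\bar W$ and $\hat W^k\to\bar W$. By (6), the left side of (7) is at least $\Phi(Z^{k+1})$. Passing to the limit along $\mathcal K$ in (6) and (7), we obtain

$$
\bar Q(\bar Z)\le\bar Q(\bar W,H)\ \text{ for all }H,\qquad
\bar Q(\bar Z)\le\bar Q(U,\bar H)\ \text{ for all }U\ge0. \tag{10}
$$

For $t>0$, both $\bar Q(t\bar W,\bar H)$ and $\bar Q(\bar W,t\bar H)$ are polynomials in $t$, and by (10) both are minimized at $t=1$. Since $\rho_i$ depends only on $WH$, their difference is $R(t\bar W)-R(\bar W)$. Differentiating at $t=1$ gives

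$$
\langle\bar W,S\bar W\rangle+\beta\|\bar W\|_{2,1}=0 .
$$

Both terms are nonnegative and $\beta>0$, so $\bar W=0$.

Next, let $k\ge1$ and $A=X^{k-1}W^k$. By (3b),

$$
H^kW^kH^k=A^\dagger AA^\dagger X^{k-1}=H^k.
$$

Taking norms shows that

$$
H^k=0\qquad\text{or}\qquad\|W^k\|\,\|H^k\|\ge1. \tag{11}
$$

Along $\mathcal K$ the product in (11) tends to zero. Hence $H^k=0$ for all large $k\in\mathcal K$, and $\bar Z=(0,0)$.

At the origin, the smooth part of $\Phi$ has zero gradient and $\beta\|W\|_{2,1}$ is minimal. The origin is therefore critical. ∎

### B. Proof of Theorem 2

Up to a constant, the objective of (3a) is

$$
\tfrac{L_k}2\|W\|^2-\langle B_k,W\rangle+\beta\|W\|_{2,1},\qquad B_k=L_k\hat W^k-\nabla q_k(\hat W^k).
$$

We use two facts.

1) If $\|B_k\|\le\beta$, then $W^{k+1}=0$, because $\|W\|\le\|W\|_{2,1}$. By (3b), $Z^{k+1}=(0,0)$.
2) If $H^k=0$, then $B_k=(\|S\|_2I-S)\hat W^k$, so $\|B_k\|\le\|S\|_2\|\hat W^k\|$.

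Suppose there is a finite limit point. The preceding proof gives a subsequence on which $H^k=0$ and both $W^k$ and $\hat W^k$ tend to zero. By fact 2, some $k$ satisfies

$$
\|B_k\|\le\beta,\qquad \|S\|_2\|W^k\|\le\beta. \tag{12}
$$

Fact 1 gives $Z^{k+1}=(0,0)$. Then $\hat W^{k+1}=-\omega_{k+1}W^k$, so the two facts and (12) give $Z^{k+2}=(0,0)$. Once two consecutive iterates vanish, the extrapolated point vanishes, and so does the next iterate. Hence $Z^j=(0,0)$ for all $j>k$.

If there is no finite limit point, then $\|Z^k\|\to\infty$. Since $\beta\|W^k\|_{2,1}\le\Phi(Z^0)+n/2$, this means $\|H^k\|\to\infty$. ∎

*Remark (the case $S=0$):* Here $L_k>0$ forces $X\ne0$ and $H^k\ne0$. By (11), which uses only (3b), any finite limit point satisfies $\|\bar W\|\|\bar H\|\ge1$. So $L_k$ is bounded away from zero when $Z^k$ is near $\bar Z$. This is the only consequence of $S\ne0$ used in the proofs of Theorems 1 and 3, which therefore remain valid. For $\beta>0$, Theorem 1 then excludes finite limit points, and the last paragraph of the proof of Theorem 2 applies.

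## Appendix C. Proof of Theorem 3

We use the Łojasiewicz gradient inequality [11]: *if $G$ is real analytic near $\bar x\in\mathbb R^N$, there are $\theta\in[\frac12,1)$ and $c>0$ such that $|G(x)-G(\bar x)|^\theta\le c\|\nabla G(x)\|$ for all $x$ near $\bar x$.*

For $\beta=0$, the functions $\Phi$ and $Q$ are analytic everywhere, and $Q(\,\cdot\,;Z')$ has gradient $\nabla\Phi(Z')$ at $Z'$. The derivation of (10) did not use $\beta>0$, so (10) shows that $\bar Z$ is critical.

Now let $X\bar W$ have full rank. By orthogonality of the least-squares residual, the gap in the second inequality of (6) at $H=H^k$ is

$$
b_k=\tfrac12\|X^kW^{k+1}(H^{k+1}-H^k)\|^2 .
$$

This term may be added to the left side of (9). With $E_k=\Phi(Z^k)-\Phi(\bar Z)+\delta a_k$, we obtain

$$
E_k-E_{k+1}\ge b_k+(1-\delta)(a_{k+1}+\delta a_k). \tag{13}
$$

Hence $E_k\downarrow0$ and $s_k:=\sqrt{E_k-E_{k+1}}\to0$. The estimates below are uniform over those $k\ge k_0$ with $\|Z^k-\bar Z\|<\eta$, for a large $k_0$ and a small $\eta>0$.

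*1) Step length:* By (8) and (13), both $W^{k+1}-W^k$ and $\hat W^k-W^k$ are $O(s_k)$. If $n\ge K$, the smallest singular value of $X^kW^{k+1}$ is bounded away from zero, and $b_k\le s_k^2$ controls $H^{k+1}-H^k$. If $n<K$, then for $j=k,k+1$ the matrix $XW^j$ has full row rank. So $H^j$ is the minimum-norm solution of $XW^jH=X$, which is a smooth function of $W^j$ near $\bar W$. In both cases,

$$
\|Z^{k+1}-Z^k\|=O(s_k). \tag{14}
$$

*2) Gradient:* By smoothness and (14), both $\nabla Q_k(Z^{k+1})$ and $\nabla Q_k(\hat W^k,H^k)$ equal $\nabla\Phi(Z^{k+1})+O(s_k)$. The updates (3) give $\nabla_HQ_k(Z^{k+1})=0$ and

$$
[\nabla_WQ_k(\hat W^k,H^k)]_{ij}=L_k(\hat W^k-W^{k+1})_{ij}=O(s_k)\quad\text{whenever }W^{k+1}_{ij}>0 .
$$

Let $G(V,H)=\Phi(V\circ V,H)$, where $\circ$ is the entrywise product. Since $\nabla_VG=2V\circ\nabla_W\Phi$, the zero entries of $W^{k+1}$ contribute nothing, and $\nabla G(\sqrt{W^{k+1}},H^{k+1})=O(s_k)$. Square roots here are entrywise. The Łojasiewicz inequality at $(\sqrt{\bar W},\bar H)$ gives

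$$
|\Phi(Z^{k+1})-\Phi(\bar Z)|^\theta=O(s_k).
$$

By (13), $E_k=\Phi(Z^{k+1})-\Phi(\bar Z)+O(s_k^2)$. As $2\theta\ge1$, it follows that $E_k^\theta=O(s_k)$.

*3) Convergence:* If $s_k>0$, concavity gives

$$
E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge(1-\theta)s_k^2/E_k^\theta .
$$

Together with (14), this yields a constant $C>0$ such that

$$
\|Z^{k+1}-Z^k\|\le C\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big).
$$

By (14), this also holds if $s_k=0$. Put $v_k=\|Z^k-\bar Z\|+CE_k^{1-\theta}$. Then $v_{k+1}\le v_k$ whenever $k\ge k_0$ and $v_k<\eta$. Since $\liminf v_k=0$, we conclude that $v_k\to0$, and so $Z^k\to\bar Z$. ∎

## References

[1] N. Zhou, Y. Xu, H. Cheng, Z. Yuan, and B. Chen, "Maximum correntropy criterion-based sparse subspace learning for unsupervised feature selection," *IEEE Trans. Circuits Syst. Video Technol.*, vol. 29, no. 2, pp. 404–417, 2019.

[2] N. Zhou, Y. Xu, H. Cheng, J. Fang, and W. Pedrycz, "Global and local structure preserving sparse subspace learning: An iterative approach to unsupervised feature selection," *Pattern Recognit.*, vol. 53, pp. 87–101, 2016.

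[3] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[4] Y. Xu and W. Yin, "A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion," *SIAM J. Imag. Sci.*, vol. 6, no. 3, pp. 1758–1789, 2013.

[5] L. T. K. Hien, D. N. Phan, and N. Gillis, "An inertial block majorization minimization framework for nonsmooth nonconvex optimization," arXiv:2010.12133, 2020.

[6] P. O. Hoyer, "Non-negative sparse coding," arXiv:cs/0202009, 2002.

[7] J. E. Cohen and V. Leplat, "Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models," arXiv:2403.18517, 2024.

[8] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, no. 3, pp. 367–383, 1992.

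[9] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imag. Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[10] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optim.*, vol. 23, no. 2, pp. 1126–1153, 2013.

[11] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*. Paris, France: CNRS, 1963, pp. 87–89.

[12] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

[13] R. Schneider and A. Uschmajew, "Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality," *SIAM J. Optim.*, vol. 25, no. 1, pp. 622–646, 2015.

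[14] Z. Cai, W. Ding, J. Li, and W. Huang, "Globally convergent block coordinate descent algorithms for semi-nonnegative independent component analysis," arXiv:2610.16765, 2026.
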